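# Equal-Weight Discretization of Carleman Operators and Weaver's Theorem at All Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a Carleman operator into $L^2$ of a probability measure, defined by vectors of norm at most $\kappa$. We prove that there is one sequence of nodes such that, for every $n$, unweighted sampling at the first $n$ nodes is within $C\kappa/\sqrt n$ of $A$ in operator norm, after an isometric embedding of the data space. The constant is absolute, and in the worst case no operator of rank $n$ achieves a better order. For exact attainable data, the discretization error of Tikhonov regularization is then $O((n\lambda)^{-1/2})$ for all $n$ and $\lambda$ at once. The proof rests on a strengthening of the Marcus–Spielman–Srivastava theorem, in which one choice of signs works at all spectral scales. For $\kappa=1$, a summable eigenvalue bound $(\sigma_k)$ and $1/n\le\sigma_1\le1$, we also find the worst-case order of the best equal-weight approximation of $A^*A$. The nodes depend on the measure, and no efficient algorithm is claimed.

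*Keywords:* Carleman operators; Tikhonov regularization; Kadison–Singer problem; learning from examples.

*Mathematics Subject Classification:* 65J20, 47A52, 42C15, 68T05.

## 1. Introduction

Consider a linear equation $Af=g$, with $A:\mathcal H\to\mathcal G$ bounded between Hilbert spaces, and its Tikhonov regularized solution
$$f^\lambda=(A^*A+\lambda)^{-1}A^*g .$$
The classical theory of model errors [2] replaces $g$ and $A$ by $\tilde g$ and $\tilde A$, acting in the same spaces, with
$$\|\tilde g-g\|\le\eta_1,\qquad \|\tilde A-A\|\le\eta_2. \tag{1.1}$$
For $g$ in the range of $A$, the perturbed regularized solutions converge if $\lambda\to0$ and $(\eta_1+\eta_2)^2/\lambda\to0$.

Sampling does not have this form, because it replaces $A$ by an operator $B$ with values in $\mathbb R^n$. De Vito, Rosasco and Caponnetto [1] therefore measure the perturbation through the normal equations, by $\|B^*B-A^*A\|$ and $\|B^*\mathbf y-A^*g\|$. In their Section 3.2.1 they observe that this leads to a more restrictive condition on $\lambda$ than (1.1) does. They propose to recover the classical condition by comparing the polar decompositions of $A$ and $B$, and they note that this comparison is hard to carry out.

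This paper shows that, for bounded kernels and well-chosen nodes, the classical model is recovered with equal weights and with noise level of order $n^{-1/2}$. Random nodes do not achieve this in general.

The difficulty is that $B^*B+\lambda$ must approximate $A^*A+\lambda$ with a different relative accuracy for each $\lambda$. For one value of $\lambda$, this is supplied by the solution [4] of Weaver's form [3] of the Kadison–Singer problem. We prove that all values can be treated together: vectors $v_1,\dots,v_N$ of norm at most one always admit signs such that
$$\Big|\sum_i\varepsilon_i\langle f,v_i\rangle^2\Big|\le C\,\|f\|\Big(\sum_i\langle f,v_i\rangle^2\Big)^{1/2}\qquad\text{for every } f. \tag{1.2}$$
In the bound that follows from [4], the last sum is replaced by its maximum over all vectors having the same norm as $f$.

Section 2 fixes the setting and states the main theorem. Section 3 proves (1.2). Section 4 deduces the main theorem, applies it to Tikhonov regularization and learning from examples, and examines the role of the spectrum.

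## 2. A Noisy Operator Perspective on Sampling

All spaces are real, $u\otimes u$ is the operator $\langle\cdot,u\rangle u$, and $C,C_0,C_1,\dots$ are absolute constants. Our setting consists of the following objects.

- A **probability space** $(X,\rho)$, with $\mathcal G=L^2(X,\rho)$.
- A separable Hilbert space $\mathcal H$ and a **measurable map** $\gamma:X\to\mathcal H$ with $\|\gamma_x\|\le\kappa$ for all $x$.
- The **Carleman operator** $(Af)(x)=\langle f,\gamma_x\rangle$, and $T=A^*A=\int\gamma_x\otimes\gamma_x\,d\rho(x)$.
- The **data space** $\mathcal Z_n=\mathbb R^n$, with scalar product $\frac1n\sum_iy_iy_i'$.
- For nodes $x_1,\dots,x_n$, which may repeat, the **sampling operator** $B_n:\mathcal H\to\mathcal Z_n$ given by $(B_nf)_i=\langle f,\gamma_{x_i}\rangle$, and $T_n=B_n^*B_n=\frac1n\sum_i\gamma_{x_i}\otimes\gamma_{x_i}$.

We regard $\mathcal G$ as a subspace of $\mathcal G\oplus\mathcal Z_n$.

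**Theorem 2.1.** *There is a sequence $x_1,x_2,\dots$ in $X$ such that, for every $n\ge1$,*
$$\big|\,\|B_nf\|-\|Af\|\,\big|\le\frac{C_0\kappa}{\sqrt n}\,\|f\|\qquad\text{for all } f\in\mathcal H. \tag{2.1}$$
*Moreover, for every $n$ there is a linear isometry $J_n:\mathcal Z_n\to\mathcal G\oplus\mathcal Z_n$ such that*
$$\|J_nB_n-A\|\le\frac{C_0\kappa}{\sqrt n}. \tag{2.2}$$

Since $J_n$ is an isometry, the problems $B_nf=\mathbf y$ and $J_nB_nf=J_n\mathbf y$ have the same normal equations. Thus $J_n$ never has to be computed.

The order in (2.2) cannot be improved. Let $\rho$ be uniform on $m$ points and let $\gamma_x=\kappa e_x$, with $(e_x)$ an orthonormal basis. If $m=n+1$, every operator of rank at most $n$ is at distance at least $\kappa/\sqrt{n+1}$ from $A$. If $m=\lfloor 2n/\log n\rfloor$, then $n$ independent nodes miss some point with probability tending to one. Random nodes therefore lose a factor of order at least $\sqrt{\log n}$ in the worst case.

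Put $\eta=C_0\kappa/\sqrt n$. By (2.1),
$$|\langle(T_n-T)f,f\rangle|\le2\eta\|f\|\|Af\|+\eta^2\|f\|^2,$$
and consequently
$$\big\|(T+\lambda)^{-1/2}(T_n-T)(T+\lambda)^{-1/2}\big\|\le\frac{\eta}{\sqrt\lambda}+\frac{\eta^2}{\lambda}\qquad\text{for all }\lambda>0. \tag{2.3}$$

The closest earlier results come from iterating the theorem of [4], as in [8, 9, 10]. That method gives (2.3) for one prescribed $\lambda$, with nodes that depend on $\lambda$. The barrier method of [12], extended to reproducing kernel Hilbert spaces in [11], is constructive, but its two-sided estimates use unequal weights. To our knowledge, (2.1) and (2.2) are new even for a single $n$.

## 3. Error Estimates for Signed Sums

### 3.1. *General Setting*

Let $N$ be even and let $j$ range over a finite nonempty set. For each $j$ we are given a number $a_j>0$ and vectors $u_{1j},\dots,u_{Nj}$ in a nonzero finite-dimensional Euclidean space $H_j$, such that
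$$\|u_{ij}\|^2\le a_j,\qquad \sum_{i=1}^Nu_{ij}\otimes u_{ij}\le a_j^{-1}I. \tag{3.1}$$
For each $j$ separately, [4] and [5] give signs whose signed sum has norm $O(1)$. We need the same signs for all $j$. Put
$$\Lambda=\sum_j\sqrt{a_j}.$$

### 3.2. *Error Estimates*

**Theorem 3.1.** *Under (3.1), there are signs $\varepsilon_i=\pm1$ with $\sum_i\varepsilon_i=0$ such that, for every $j$,*
$$\Big\|\sum_i\varepsilon_i\,u_{ij}\otimes u_{ij}\Big\|\le100+640\,\Lambda .$$

Neither the dimensions nor the number of indices $j$ appears in this bound. The proof does not use [4].

The method has several antecedents. Resolvent barriers were introduced for sparsification in [12] and were combined with fractional signs in [13, 14]. Discarding a constraint once it has become harmless goes back to [16].

We also attach to each undecided sign a reserve that depends on the resolvent, in the manner of Lehner's formula [15], and we play boundary moves against directions of negative curvature. This idea is not ours. We recall it from 2026 preprints on algorithmic proofs of Weaver's conjecture, by Ezeunala and Jiang and by Kathuria. That attribution is from memory, and no statement from those preprints is used. Two devices are introduced here to handle many scales: each block discards variables separately, and the reserve has a quadratic term that makes the total number of obstructed directions small.

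A *block* is a pair $b=(j,\varsigma)$ with $\varsigma=\pm1$. We write $u_{ib},a_b,H_b,\varsigma_b$ for its data. Define
$$L=(9+64\Lambda)^2,\qquad \varphi_b(q)=q+\frac{q^2}{a_b},\qquad F_b(s,q)=\varsigma_bs+L(9-s^2)\varphi_b(q).$$

A *state* consists of $t\in\mathbb R$, a vector $s\in[-1,1]^N$ with $\sum_is_i=0$, and numbers $c_{ib}\in[-1,1]$, subject to two requirements. First, each operator
$$G_b=\Big(tI-\sum_ic_{ib}\,u_{ib}\otimes u_{ib}\Big)^{-1}$$
exists and is positive definite. Second, with $q_{ib}=\langle G_bu_{ib},u_{ib}\rangle$, each pair $(i,b)$ satisfies
$$c_{ib}=1,\qquad\text{or}\qquad\varsigma_bs_i=-1,\qquad\text{or}\qquad c_{ib}\ge F_b(s_i,q_{ib}). \tag{3.2}$$
In all three cases $c_{ib}\ge\varsigma_bs_i$. Using both values of $\varsigma$, we see that every state satisfies
$$\Big\|\sum_is_i\,u_{ij}\otimes u_{ij}\Big\|\le t\qquad\text{for all } j. \tag{3.3}$$

Fix $\tau>0$ with $\tau\big(N+\sum_b\dim H_b\big)\le1$, and consider the potential
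$$\Psi=t+\tau\sum_b\operatorname{tr}G_b-\tau|s|^2 .$$

**Proposition 3.1.** *The potential attains its minimum on the set of states. At a minimizer, $t\le100+640\Lambda$.*

*Proof.* Let $\beta=L^{-1/2}$, and take
$$s=0,\qquad c_{ib}=\min\{1,\,9L\varphi_b(\beta a_b)\},\qquad t=t_0=\beta^{-1}+9L(\beta+\beta^2).$$
Since $\varphi_b(\beta a_b)=a_b(\beta+\beta^2)$, condition (3.1) gives $0<G_b\le\beta I$. Hence $q_{ib}\le\beta a_b$, and (3.2) holds. So this is a state.

By (3.3), every state has $t\ge0$. On a sublevel set of $\Psi$, therefore, $t$ and all the traces $\operatorname{tr}G_b$ are bounded. The operators $G_b^{-1}$ are then uniformly positive definite. The conditions (3.2) are closed, so the sublevel set is compact and a minimizer exists.

Comparing a minimizer with the state above gives
$$t\le t_0+\tau\beta\sum_b\dim H_b+\tau N\le t_0+1=10\sqrt L+10=100+640\Lambda.\qquad\square$$

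**Proposition 3.2.** *At a minimizer of $\Psi$, every $s_i$ equals $\pm1$.*

*Proof.* Suppose that $\mathcal I=\{i:|s_i|<1\}$ is nonempty, and let $m=|\mathcal I|$. Since $N$ is even and $\sum_i s_i=0$, we have $m\ge2$. We may set $c_{ib}=1$ whenever $u_{ib}=0$. Let
$$\mathcal P=\{(i,b):i\in\mathcal I,\ c_{ib}<1\}.$$
On $\mathcal P$ we have $q_{ib}>0$ and $-1<F_b(s_i,q_{ib})\le c_{ib}<1$.

*Step 1: multipliers.* Vary only $t$, the $s_i$ with $i\in\mathcal I$, and the $c_{ib}$ with $(i,b)\in\mathcal P$. A small variation gives a state provided that it preserves $\sum_is_i=0$ and the inequalities
$$F_b(s_i,q_{ib})-c_{ib}\le0,\qquad(i,b)\in\mathcal P. \tag{3.4}$$
The derivative in $t$ of each left-hand side is strictly negative. Thus the Mangasarian–Fromovitz condition holds, and there are Lagrange multipliers $p_{ib}\ge0$ for (3.4).

From now on, sums involving $p_{ib}$ or $z_{ib}$ run over $\mathcal P$. Put
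$$w_{ib}=\partial_qF_b(s_i,q_{ib})>0,\qquad R_b=\tau I+\sum_ip_{ib}w_{ib}\,u_{ib}\otimes u_{ib},\qquad P_b=G_bR_bG_b .$$
Stationarity of the Lagrangian in $c_{kb}$ reads
$$p_{kb}=\langle P_bu_{kb},u_{kb}\rangle=\tau\|G_bu_{kb}\|^2+\sum_ip_{ib}w_{ib}\langle G_bu_{ib},u_{kb}\rangle^2. \tag{3.5}$$
In particular all multipliers are positive, so (3.4) holds with equality.

Define a linear map $\Gamma$ on $\mathbb R^{\mathcal P}$ by
$$(\Gamma z)_{ib}=w_{ib}\sum_k\langle G_bu_{ib},u_{kb}\rangle^2z_{kb}.$$
By (3.5), $\Gamma$ is a strict contraction for the norm $\sum p_{ib}|z_{ib}|$. Hence $\Gamma-I$ is invertible. This matrix is the Jacobian of the left-hand sides of (3.4) with respect to $c$.

*Step 2: the second variation.* Let $\xi\in\mathbb R^{\mathcal I}$ satisfy $\sum_i\xi_i=0$. The implicit function theorem gives a smooth curve of states through the minimizer along which $t$ is fixed, $s$ moves linearly with velocity $\xi$, and (3.4) holds with equality. The initial velocity $z$ of $c$ depends linearly on $\xi$ and satisfies
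$$z=\hat\xi+\Gamma z,\qquad\text{where }\ \hat\xi_{ib}=\partial_sF_b(s_i,q_{ib})\,\xi_i. \tag{3.6}$$

For any $z\in\mathbb R^{\mathcal P}$, put
$$Z_b=\sum_iz_{ib}\,u_{ib}\otimes u_{ib},\qquad \dot q_{ib}=\langle G_bZ_bG_bu_{ib},u_{ib}\rangle,\qquad Q(z)=\sum_b\operatorname{tr}(P_bZ_bG_bZ_b).$$
Then $(\Gamma z)_{ib}=w_{ib}\dot q_{ib}$. The form $Q$ is positive semidefinite and does not couple different blocks. By (3.5), its diagonal entries are $p_{ib}q_{ib}$.

The Cauchy–Schwarz inequality gives
$$\dot q_{ib}^{\,2}\le q_{ib}\,\langle G_bZ_bG_bZ_bG_bu_{ib},u_{ib}\rangle .$$
Multiplying by $p_{ib}w_{ib}/q_{ib}$, summing, and using the definition of $R_b$, we obtain
$$\sum_{\mathcal P}\frac{p_{ib}w_{ib}}{q_{ib}}\,\dot q_{ib}^{\,2}\le Q(z). \tag{3.7}$$

Along the curve, $\Psi$ coincides with the Lagrangian, which is stationary at the minimizer. Its second derivative is therefore the Hessian of the Lagrangian in the direction $(\xi,z)$. The Hessian of $G_b$ in this direction is $2G_bZ_bG_bZ_bG_b$, so
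$$\Psi''=2Q(z)-2\tau|\xi|^2+\sum_{\mathcal P}p_{ib}\big(F_{ss}\xi_i^2+2F_{sq}\xi_i\dot q_{ib}+F_{qq}\dot q_{ib}^{\,2}\big).$$

We drop indices. The function $\varphi$ satisfies $q\le\varphi$, $q\varphi'\le2\varphi$ and $q\varphi''\le\varphi'$. Hence
$$F_{ss}=-2L\varphi,\qquad \frac{qF_{sq}^2}{w}=\frac{4Ls^2q\varphi'}{9-s^2}\le L\varphi,\qquad F_{qq}\le\frac wq .$$
It follows that $2F_{sq}\xi\dot q\le L\varphi\xi^2+w\dot q^2/q$, and the expression in parentheses is at most $-Lq\xi^2+2w\dot q^2/q$. By (3.7),
$$\Psi''\le4Q(z)-L\sum_{i\in\mathcal I}D_i\xi_i^2,\qquad D_i=\frac{2\tau}{L}+\sum_bp_{ib}q_{ib}>0. \tag{3.8}$$

*Step 3: the remaining pairs are small.* On $\mathcal P$ we have $F_b<1$, and so $L(9-s^2)\varphi<2$. This implies
$$L\varphi<\frac14,\qquad wq<4,\qquad q\le\sqrt{a_b\varphi}<\frac12\sqrt{a_b/L}.$$
There are two blocks for each $j$. Therefore
$$|\partial_sF_b|\le\frac32\ \text{ on }\mathcal P,\qquad\sum_{\mathcal P}w_{ib}q_{ib}^2\le\frac{4m\Lambda}{\sqrt L}<\frac m{16}. \tag{3.9}$$

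*Step 4: a direction of negative curvature.* Give $\mathbb R^{\mathcal P}$ the Euclidean norm
$$\|r\|_*^2=\sum_{\mathcal P}\frac{p_{ib}}{w_{ib}q_{ib}}\,r_{ib}^2 .$$
Inequality (3.7) says that $\|\Gamma z\|_*^2\le Q(z)$.

The trace of $Q$ relative to this norm is $\sum w_{ib}q_{ib}^2<m/16$. So fewer than $m/4$ of its eigenvalues exceed $1/4$. Let $V$ be the span of the remaining eigenvectors. Then $V$ has codimension less than $m/4$, and $Q(r)\le\frac14\|r\|_*^2$ on $V$.

Let $W$ be the space of all $\xi$ with $\sum_i\xi_i=0$ for which the solution of (3.6) satisfies $\Gamma z\in V$. We have $\dim W\ge m/2$. For $m\ge4$ this follows from $m-1-m/4\ge m/2$. For $m=2,3$ it holds because $V$ has codimension zero.

For $\xi\in W$,
$$Q(\Gamma z)\le\tfrac14\|\Gamma z\|_*^2\le\tfrac14Q(z).$$
Applying the triangle inequality for $\sqrt Q$ to (3.6) gives $Q(z)\le4Q(\hat\xi)$.

By (3.9), the form $\xi\mapsto Q(\hat\xi)$ on $\mathbb R^{\mathcal I}$ has diagonal entries at most $\frac94D_i$. Its trace relative to $\sum_iD_i\xi_i^2$ is thus at most $9m/4$. Since $\dim W\ge m/2$, some nonzero $\xi\in W$ satisfies
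$$Q(\hat\xi)\le\frac92\sum_iD_i\xi_i^2 .$$
For this $\xi$, (3.8) gives $\Psi''\le(72-L)\sum_iD_i\xi_i^2$. This is negative because $L\ge81$, contradicting minimality. $\square$

Theorem 3.1 follows from the two propositions and (3.3). We now apply it to the dyadic spectral scales of a single family of vectors.

**Corollary 3.1.** *Let $v_1,\dots,v_N$ lie in the unit ball of a real Hilbert space. There are signs for which (1.2) holds with the constant $C_1=6000$. If $N$ is even, they can be chosen with $\sum_i\varepsilon_i=0$.*

*Proof.* Adding a zero vector if necessary, we may assume that $N$ is even. It suffices to work in the span of the $v_i$, which we may assume nonzero. Let $S=\sum_iv_i\otimes v_i$. For $0\le j\le N$, put
$$u_{ij}=2^{j/2}(S+4^j)^{-1/2}v_i,\qquad a_j=2^{-j}.$$
Then (3.1) holds and $\Lambda<3.42$.

Take the signs given by Theorem 3.1. For a unit vector $f$, put $\ell=\langle Sf,f\rangle^{1/2}\le\sqrt N$. Then
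$$\Big|\sum_i\varepsilon_i\langle f,v_i\rangle^2\Big|\le2300\,(2^{-j}\ell^2+2^j),\qquad0\le j\le N.$$
If $\ell\ge1$, choose $j$ with $\ell\le2^j<2\ell$. The right-hand side is then at most $5750\,\ell$. If $\ell<1$, the left-hand side is at most $\ell^2\le\ell$. $\square$

#### 3.2.1. *Comparison with Known Forms of Weaver's Theorem*

Taking the supremum over unit vectors in (1.2) gives
$$\Big\|\sum_i\varepsilon_i\,v_i\otimes v_i\Big\|\le C_1\|S\|^{1/2},$$
which is the theorem of [4] for two parts, up to the constant. For the norms $\ell_\pm(f)=\big(\sum_{\varepsilon_i=\pm1}\langle f,v_i\rangle^2\big)^{1/2}$ of the two halves, that theorem only yields $|\ell_+-\ell_-|\le C\|S\|^{1/4}\|f\|$. Corollary 3.1 yields $|\ell_+-\ell_-|\le C_1\|f\|$, with no dependence on $S$.

Versions of [4] for higher rank and block diagonal matrices appear in [6, 7]. Applied directly to $\bigoplus_ja_j\,u_{ij}\otimes u_{ij}$, the higher rank estimate gives an error of order $a_j^{-1}(\sum_ka_k^2)^{1/2}$ in block $j$. For $a_j=2^{-j}$ this is no better than the trivial bound.

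## 4. Discretization of Carleman Operators

### 4.1. *From Norms to Operators*

We first show that (2.1) implies (2.2). The argument combines the minimax method for Bures distances [18] with the optimal measurement of Fuchs and Caves [17].

**Proposition 4.1.** *Let $A:\mathcal H\to\mathcal G$ and $B:\mathcal H\to\mathcal Z$ be bounded operators between Hilbert spaces. Suppose that $|\,\|Af\|-\|Bf\|\,|\le\eta\|f\|$ for all $f$. Then there is a linear isometry $J:\mathcal Z\to\mathcal G\oplus\mathcal Z$ with $\|JB-A\|\le\eta$.*

*Proof.* Every contraction $U:\mathcal Z\to\mathcal G$ defines an isometry $J=(U,(I-U^*U)^{1/2})$. For this isometry,
$$\|(JB-A)f\|^2-\eta^2\|f\|^2=\|Af\|^2+\|Bf\|^2-2\langle UBf,Af\rangle-\eta^2\|f\|^2=:\Phi_f(U).$$
We need a contraction $U$ with $\Phi_f(U)\le0$ for all $f$.

The contractions form a convex set that is compact in the weak operator topology. Each $\Phi_f$ is continuous and affine in $U$, and homogeneous of degree two in $f$. By compactness and separation in $\mathbb R^k$, it suffices to prove that
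$$\min_U\sum_{i=1}^k\Phi_{f_i}(U)\le0$$
for every finite family $f_1,\dots,f_k$.

Let $F:\mathbb R^k\to\mathcal H$ have columns $f_i$, and put $K=F^*A^*AF$ and $K'=F^*B^*BF$. By duality between the operator norm and the trace norm,
$$\max_U\sum_i\langle UBf_i,Af_i\rangle=\operatorname{tr}(K^{1/2}K'K^{1/2})^{1/2}.$$
We claim that some orthonormal basis $(e_i)$ of $\mathbb R^k$ satisfies
$$\operatorname{tr}(K^{1/2}K'K^{1/2})^{1/2}=\sum_i\langle Ke_i,e_i\rangle^{1/2}\langle K'e_i,e_i\rangle^{1/2}. \tag{4.1}$$

If $K$ and $K'$ are invertible, let
$$Y=K^{-1/2}(K^{1/2}K'K^{1/2})^{1/2}K^{-1/2}.$$
Then $Y>0$ and $YKY=K'$. In an eigenbasis of $Y$, both sides of (4.1) equal $\operatorname{tr}(YK)$. The singular case follows by continuity and compactness of the orthogonal group.

With this basis,
$$\min_U\sum_i\Phi_{f_i}(U)=\sum_i\Big[\big(\|AFe_i\|-\|BFe_i\|\big)^2-\eta^2\|Fe_i\|^2\Big]\le0.\qquad\square$$

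### 4.2. *Deterministic Discretization*

We now prove (2.1). By scaling, assume $\kappa=1$. Let
$$X_0=\{x:\gamma_x\perp\ker A\}.$$
Since $\ker A$ has a countable orthonormal basis, $\rho(X_0)=1$.

For a unit vector $f$ and a list $\mathbf x=(x_1,\dots,x_m)$, write
$$\alpha=\|Af\|\le1,\qquad\ell_{\mathbf x}=\Big(\sum_{i=1}^m\langle f,\gamma_{x_i}\rangle^2\Big)^{1/2}.$$
Call the list *$c$-good* if $|\ell_{\mathbf x}-\sqrt m\,\alpha|\le c$ for every unit vector $f$.

**Proposition 4.2.** *For every $k\ge0$ there is a list of length $2^k$ in $X_0$ such that each initial segment $\mathbf x$, of length $n$, satisfies*
$$|\ell_{\mathbf x}^2-n\alpha^2|\le C_2(1+\sqrt n\,\alpha)\qquad\text{for every unit vector } f. \tag{4.2}$$

*Proof.* Corollary 3.1 splits a list $\mathbf x$ of even length into halves $\mathbf x_\pm$ of equal length, with
$$|\ell_{\mathbf x_\pm}^2-\ell_{\mathbf x}^2/2|\le C_1\ell_{\mathbf x}/2.$$
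Hence $|\ell_{\mathbf x_\pm}-\ell_{\mathbf x}/\sqrt2|\le C_1/\sqrt2$. Both halves of a $c$-good list are therefore $(c+C_1)/\sqrt2$-good.

For $N=4^k$ independent nodes with law $\rho$, the Hilbert–Schmidt error satisfies $\mathbb E\|T_N-T\|_{\rm HS}^2\le1/N$. So some list of length $N$ in $X_0$ has $|\ell^2-N\alpha^2|\le\sqrt N$, and it is $2^{k/2}$-good. After $k$ halvings we have a list of length $2^k$ that is $c_0$-good with $c_0=3C_1$, because $1+C_1/(\sqrt2-1)\le3C_1$.

Continue to halve both parts recursively, placing them consecutively. Since $(c_0+C_1)/\sqrt2\le c_0$, every dyadic interval of the resulting ordered list is $c_0$-good.

Now fix $f$ and an initial segment $\mathbf x$ of length $n$. Suppose first that $n\alpha^2\le1$. The segment lies in a dyadic interval of length less than $2n$. Thus $\ell_{\mathbf x}\le c_0+\sqrt2$, and (4.2) follows.

Otherwise, let $m_0$ be the least power of two with $m_0\alpha^2\ge1$. Then $m_0\le2^k$ and $m_0\alpha^2<2$. The segment consists of dyadic intervals of distinct lengths $m\in[m_0,n]$, followed by a possibly empty remainder inside a dyadic interval of length $m_0$.

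Each of the full intervals contributes at most
$$c_0(2\sqrt m\,\alpha+c_0)\le3c_0^2\sqrt m\,\alpha$$
to the left-hand side of (4.2). The remainder contributes at most $(c_0+\sqrt2)^2$. Summing the geometric series gives (4.2) with $C_2=11c_0^2$. $\square$

*Proof of Theorem 2.1.* Every finite list $\mathbf x$ in $X_0$, of length $m$, admits a number $D(\mathbf x)$ such that
$$|\ell_{\mathbf x}^2-m\alpha^2|\le1+D(\mathbf x)\,\alpha\qquad\text{for every unit vector } f. \tag{4.3}$$
Indeed, each $\gamma_{x_i}$ lies in the closure of the range of $A^*$. We can therefore write $\gamma_{x_i}=A^*h_i+r_i$ with $\sum_i\|r_i\|^2\le\frac12$. Then $\ell_{\mathbf x}^2\le1+2\alpha^2\sum_i\|h_i\|^2$, and (4.3) follows because $\alpha\le1$.

Concatenate lists given by Proposition 4.2. Choose each new list with length at least $D(\mathbf x)^2$, where $\mathbf x$ is the concatenation of all earlier lists.

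An initial segment of length $n$ of the resulting sequence has at most three parts: an initial segment of the current list, the whole preceding list, and everything before that. Apply (4.2) to the first two parts. Apply (4.3) to the third, for which $D\le\sqrt n$ by construction. With $C_3=2C_2+1$, we get
$$|\ell^2-n\alpha^2|\le C_3(1+\sqrt n\,\alpha).$$

If $\sqrt n\,\alpha\le1$, this gives $|\ell-\sqrt n\,\alpha|\le\sqrt{2C_3}$. Otherwise, division by $\ell+\sqrt n\,\alpha$ gives $|\ell-\sqrt n\,\alpha|\le2C_3$. Since $\ell=\sqrt n\,\|B_nf\|$, this proves (2.1). Proposition 4.1 then gives (2.2). $\square$

**Remark 4.1.** The theorem also controls the moduli considered in [1, Section 3.2.1]. Aleksandrov and Peller [19] proved that distinct bounded Hilbert space operators satisfy
$$\big\||S|-|S'|\big\|\le C\|S-S'\|\log\Big(2+\log\frac{\|S\|+\|S'\|}{\|S-S'\|}\Big).$$
We have $|J_nB_n|=|B_n|$, and both $\|A\|$ and $\|B_n\|$ are at most $\kappa$. The function $t\log(2+\log(2\kappa/t))$ increases on $(0,2\kappa]$. Hence our sequence satisfies
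$$\big\||B_n|-|A|\big\|\le C\kappa\,n^{-1/2}\log(2+\log n).$$

### 4.3. *Tikhonov Regularization and Learning from Examples*

Given a measurable function $g$, put
$$\mathbf y=(g(x_1),\dots,g(x_n)),\qquad f_n^\lambda=(T_n+\lambda)^{-1}B_n^*\mathbf y .$$
This covers learning from examples. There one takes $X$ to be the space of input–output pairs, $\gamma$ the kernel section at the input, and $g$ the output. Then $f_n^\lambda$ is the usual regularized least-squares estimator.

**Theorem 4.1.**

*(i) For the sequence of Theorem 2.1, every $f^\dagger\in\mathcal H$, and $g(x)=\langle f^\dagger,\gamma_x\rangle$,*
$$\|f_n^\lambda-f^\lambda\|\le\frac{2C_0\kappa\|f^\dagger\|}{\sqrt{n\lambda}}\qquad\text{for all }n\ge1,\ \lambda>0.$$

*(ii) Let $g$ be measurable with $|g|\le M$. There are a sequence of nodes, depending also on $g$, and isometries $J_n$ such that, for every $n$,*
$$\|J_n\mathbf y-g\|\le\eta_1=\frac{\sqrt2\,C_0M}{\sqrt n},\qquad\|J_nB_n-A\|\le\eta_2=\frac{\sqrt2\,C_0\kappa}{\sqrt n}.$$
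*For this sequence, every $n$ and every $\lambda\ge\kappa^2/n$,*
$$\|A(f_n^\lambda-f^\lambda)\|+\sqrt\lambda\,\|f_n^\lambda-f^\lambda\|\le\frac C{\sqrt n}\Big(M+\kappa\|f^\lambda\|+\frac{\kappa\|Af^\lambda-g\|}{\sqrt\lambda}\Big).$$

*Proof.* For the first assertion of (ii), apply Theorem 2.1 to the map $(\gamma_x/\kappa,\,g(x)/M)$ into $\mathcal H\oplus\mathbb R$, whose norm is at most $\sqrt2$.

In either case, put $\tilde A=J_nB_n$, $\eta=\|\tilde A-A\|$, and
$$h=f_n^\lambda-f^\lambda,\qquad r=g-Af^\lambda,\qquad e=J_n\mathbf y-g-(\tilde A-A)f^\lambda .$$
Since $\lambda f^\lambda=A^*r$, the normal equations give
$$(\tilde A^*\tilde A+\lambda)h=\tilde A^*e+(\tilde A-A)^*r.$$
Taking the scalar product with $h$ and applying Cauchy–Schwarz, we obtain
$$\|\tilde Ah\|^2+\lambda\|h\|^2\le\|e\|^2+\eta^2\|r\|^2/\lambda. \tag{4.4}$$

In case (i), $e=(\tilde A-A)(f^\dagger-f^\lambda)$ and $f^\dagger-f^\lambda=\lambda(T+\lambda)^{-1}f^\dagger$. Thus $\|e\|\le\eta\|f^\dagger\|$ and $\|r\|\le\frac12\sqrt\lambda\|f^\dagger\|$. Now (4.4) gives the claim.

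In case (ii), we have $\|e\|\le\eta_1+\eta_2\|f^\lambda\|$ and $\|Ah\|\le\|\tilde Ah\|+\eta_2\|h\|$. Also $\eta_2\le\sqrt2\,C_0\sqrt\lambda$. The claim again follows from (4.4). $\square$

With perturbations of size $n^{-1/2}$, the estimate of [1, Proposition 3.1] has order $n^{-1/2}\lambda^{-3/2}$. Part (i) requires only $n\lambda\to\infty$ for the discretization error to vanish, which is the classical condition stated after (1.1).

Better powers of $\lambda$ than those of [1] are known for random nodes and a fixed target [20]. The feature of (i) is that it holds for every target, every $\lambda$ and every $n$ together, without a logarithm. Its order is optimal for $\kappa^2/n\le\lambda\le\kappa^2$, even if arbitrary weights are allowed.

**Proposition 4.3.** *Let $n\ge1$ and $0<\lambda\le1$. There are a Carleman operator with $\kappa=1$ and a unit vector $f^\dagger\perp\ker A$ with the following property. For $g=Af^\dagger$, any $n$ nodes, and any $f$ in the span of $\gamma_{x_1},\dots,\gamma_{x_n}$,*
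$$\|f-f^\lambda\|\ge\frac1{3\sqrt{1+2n\lambda}} .$$

*Proof.* Let $\rho$ be uniform on $\{1,\dots,2n\}$, let $e_0,\dots,e_{2n}$ be orthonormal, and put
$$\gamma_x=\frac1{\sqrt2}\Big(\sqrt\lambda\,e_0+e_x-\frac1{2n}\sum_{k=1}^{2n}e_k\Big),\qquad f^\dagger=e_0 .$$
Then $Te_0=\frac\lambda2e_0$, so $f^\lambda=e_0/3$.

Choose signs $\epsilon_1,\dots,\epsilon_{2n}$ with sum zero and equal to $-1$ at all the nodes. The vector $h=e_0+\sqrt\lambda\sum_k\epsilon_ke_k$ is orthogonal to every $\gamma_{x_i}$. Hence $|\langle f-f^\lambda,h\rangle|=1/3$, while $\|h\|^2=1+2n\lambda$. $\square$

### 4.4. *The Role of the Spectrum*

We finally return to $\|T_n-T\|$, the measure of model error used in [1]. Eigenvalue decay allows equal-weight nodes to make this quantity much smaller than $n^{-1/2}$.

Let $\sigma=(\sigma_k)_{k\ge1}$ be nonnegative, nonincreasing and summable. Define
$$\mathcal N_n=\sum_k\min\{1,n\sigma_k\},\qquad\delta_n(\sigma)=\sup_{(X,\rho,\gamma)}\ \inf_{x_1,\dots,x_n}\|T_n-T\| .$$
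The supremum runs over all Carleman operators with $\kappa=1$ for which the $k$th eigenvalue of $T$ is at most $\sigma_k$ for every $k$.

**Theorem 4.2.** *If $1/n\le\sigma_1\le1$, then*
$$\frac1{Cn}\sqrt{\min\{n\sigma_1,\mathcal N_n\}}\le\delta_n(\sigma)\le\frac Cn\sqrt{\min\{n\sigma_1,\mathcal N_n\}} .$$

For $\sigma_k=k^{-b}$ with $b>1$, the order is $n^{-1+1/(2b)}$. The nodes used here may differ from those of Theorem 2.1.

Halving by Banaszczyk's theorem is a standard way to construct coresets [22], and gains from approximate low rank appear in [23]. We use that theorem in the following form [21]. If a closed convex subset of a Euclidean space has standard Gaussian measure greater than $1/2$, then every finite family of vectors of norm at most $1/5$ has a signed sum in that set.

*Proof of the upper bound.* Inequality (2.1) gives $\|T_n-T\|\le C\sqrt{\sigma_1/n}$. It remains to obtain the bound $C\sqrt{\mathcal N_n}/n$.

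Let $\Pi$ be the spectral projection of $T$ for the eigenvalues above $1/n$, and let $d$ be its rank. Put $\theta=\operatorname{tr}((I-\Pi)T)+1/n$. Then
$$d+n\theta\le\mathcal N_n+1\le2\mathcal N_n .$$
By the law of large numbers, there is a list of some length $N=2^kn$ with $\|T_N-T\|\le1/n$, on which the average of $\|(I-\Pi)\gamma_x\|^2$ is at most $\theta$.

Consider any list of length $2m$ on which this average is at most $\theta$. Put
$$M_i=\gamma_{x_{2i-1}}\otimes\gamma_{x_{2i-1}}-\gamma_{x_{2i}}\otimes\gamma_{x_{2i}},\qquad E_i=M_i-\Pi M_i\Pi .$$
For $\|v\|\le1$ we have
$$\|v\otimes v-\Pi v\otimes\Pi v\|_{\rm HS}^2=\|v\|^4-\|\Pi v\|^4\le2\|(I-\Pi)v\|^2 .$$
It follows that $\sum_i\|E_i\|_{\rm HS}^2\le8m\theta$.

A standard Gaussian $d\times d$ matrix has expected norm at most $2\sqrt d$. By Markov's inequality in each factor, the set
$$\Big\{(Y,\xi)\in\mathbb R^{d\times d}\times\mathbb R^m:\ \|Y\|\le8\sqrt d,\ \ \Big\|\sum_i\xi_iE_i\Big\|_{\rm HS}^2\le32m\theta\Big\}$$
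has Gaussian measure at least $9/16$.

Let $(e_i)$ be the standard basis of $\mathbb R^m$. The vectors $\frac19(\Pi M_i\Pi,e_i)$ have norm at most $\sqrt3/9<1/5$. Banaszczyk's theorem therefore gives signs with
$$\Big\|\sum_i\varepsilon_iM_i\Big\|\le C(\sqrt d+\sqrt{m\theta}).$$

These signs divide the list into two halves of equal length. The empirical operator of each half differs from that of the whole list by at most $C(\sqrt d/m+\sqrt{\theta/m})$. Keep a half on which the average of $\|(I-\Pi)\gamma_x\|^2$ is still at most $\theta$, and repeat until the length is $n$. Summing over $m=n,2n,4n,\dots$ gives
$$\|T_n-T\|\le\frac1n+C\Big(\frac{\sqrt d}n+\sqrt{\frac\theta n}\Big)\le\frac{C\sqrt{\mathcal N_n}}n .$$

*Proof of the lower bound.* If $\mathcal N_n<3$, let $\gamma$ be a unit vector on one atom of mass $1/(2n)$ and zero elsewhere. Every choice of nodes then has error at least $1/(2n)$.

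If $\mathcal N_n\ge3$, put
$$\mu=\min\{n\sigma_1,(\mathcal N_n-1)/2\}\ge1 .$$
For $k\ge1$ let $p_k=\frac\vartheta2\min\{\sigma_{k+1},1/n\}$, where $\vartheta\in(0,1]$ is chosen so that $n\sum_kp_k=\mu$. Give mass $p_k$ to a point with $\gamma_k=(e_0+e_k)/\sqrt2$, where $e_0,e_1,\dots$ are orthonormal. Put the remaining mass on a point with $\gamma=0$.

Since $\gamma_k\otimes\gamma_k\le e_0\otimes e_0+e_k\otimes e_k$, we have $T\le\operatorname{diag}(\sigma_1,\sigma_2,\dots)$. So this operator is admissible.

Suppose that the point $k$ is chosen $n_k$ times, and put $\nu=\sum_{k\ge1}n_k$. Because $np_k\le1/2$,
$$4n^2\|(T_n-T)e_0\|^2=(\nu-\mu)^2+\sum_k(n_k-np_k)^2\ge(\nu-\mu)^2+\frac\nu4\ge\frac\mu8 .$$
The last inequality follows by separating the cases $\nu\le\mu/2$ and $\nu>\mu/2$. Since $\mu\ge\frac13\min\{n\sigma_1,\mathcal N_n\}$, the lower bound follows. $\square$

## References

[1] E. De Vito, L. Rosasco and A. Caponnetto. Discretization error analysis for Tikhonov regularization. *Anal. Appl.*, 4, 2006.

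[2] A. N. Tikhonov, A. V. Goncharsky, V. V. Stepanov and A. G. Yagola. *Numerical Methods for the Solution of Ill-Posed Problems*. Kluwer, 1995.

[3] N. Weaver. The Kadison–Singer problem in discrepancy theory. *Discrete Math.*, 278, 2004.

[4] A. W. Marcus, D. A. Spielman and N. Srivastava. Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.*, 182, 2015.

[5] R. Kyng, K. Luh and Z. Song. Four deviations suffice for rank 1 matrices. *Adv. Math.*, 375, 2020.

[6] P. Brändén. Hyperbolic polynomials and the Kadison–Singer problem. Preprint, 2018.

[7] M. Bownik. Selector form of Weaver's conjecture, Feichtinger's conjecture, and frame sparsification. Preprint, 2024.

[8] S. Nitzan, A. Olevskii and A. Ulanovskii. Exponential frames on unbounded sets. *Proc. Amer. Math. Soc.*, 144, 2016.

[9] D. Freeman and D. Speegle. The discretization problem for continuous frames. *Adv. Math.*, 345, 2019.

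[10] M. Dolbeault, D. Krieg and M. Ullrich. A sharp upper bound for sampling numbers in $L_2$. *Appl. Comput. Harmon. Anal.*, 63, 2023.

[11] A. Chkifa, M. Dolbeault, D. Krieg and M. Ullrich. Constructive discretization and approximation in reproducing kernel Hilbert spaces. arXiv:2602.18719.

[12] J. Batson, D. A. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 41, 2012.

[13] V. Reis and T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. arXiv:1907.02145.

[14] L. C. Lau, R. Wang and H. Zhou. Spectral sparsification by deterministic discrepancy walk. arXiv:2408.06146.

[15] F. Lehner. Computing norms of free operators with matrix coefficients. *Amer. J. Math.*, 121, 1999.

[16] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.*, 3, 1981.

[17] C. A. Fuchs and C. M. Caves. Mathematical techniques for quantum communication theory. *Open Syst. Inf. Dyn.*, 3, 1995.

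[18] D. Kretschmann, D. Schlingemann and R. F. Werner. A continuity theorem for Stinespring's dilation. *J. Funct. Anal.*, 255, 2008.

[19] A. B. Aleksandrov and V. V. Peller. Estimates of operator moduli of continuity. *J. Funct. Anal.*, 261, 2011.

[20] S. Smale and D.-X. Zhou. Learning theory estimates via integral operators and their approximations. *Constr. Approx.*, 26, 2007.

[21] W. Banaszczyk. Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. *Random Structures Algorithms*, 12, 1998.

[22] Z. Karnin and E. Liberty. Discrepancy, coresets, and sketches in machine learning. *Proceedings of COLT*, 2019.

[23] A. M. Carrell, A. Gong, A. Shetty, R. Dwivedi and L. Mackey. Low-rank thinning. *Proceedings of ICML*, 2025.
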